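# Single-Neuron Collapse in Minimum-Norm Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Value networks trained on bootstrapped targets often lose feature rank. The loss has been attributed to implicit regularization that compounds across fitting iterations. We prove such a mechanism when each iteration returns a ReLU network of minimum path norm among those with zero training error, at any fixed depth and unrestricted width. We take any finite communicating MDP, slow it down so that an action lasts order $H$ frames, and append $N$ irrelevant Gaussian inputs. The number $n$ of offline transitions tends to infinity as a sufficiently large multiple of $\log N$.

In this limit each fit solves a square-root lasso problem, whose effective penalty is set by the noise in the targets. For almost every reward, once $H$ exceeds a constant multiple of $n/\log N$, the iteration has exactly one fixed point. It is a single neuron, selected by the immediate reward without regard to the dynamics. The effective feature rank becomes one unless the TD error oscillates forever, and we rule out oscillation for uniformly sampled one-hot encodings and for chains that resample their state. The threshold on $H$ is sharp up to constants. Monte Carlo regression has no such threshold. For nonlinear networks or one-hot encodings, protecting the inputs that predict the reward restores exact value iteration on the same data.

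## 1 Introduction

Deep Q-learning fits a network to targets computed from an earlier network, and then repeats. Kumar et al. (2021) observed that the effective rank of the last hidden layer can fall sharply during this process, and that performance tends to fall with it. They named the effect *implicit under-parameterization*. In their experiments it disappeared when the targets were Monte Carlo returns. It persisted when the network was re-initialized before every fit, which suggests that it can be passed on through the targets alone.

Their explanation was that each regression has a mild bias toward simple networks, and that bootstrapping compounds this bias. The form of the bias was unknown, so their analysis of deep linear networks postulates a penalty on the rank itself. This leaves three questions. Does collapse occur for a learner that has no penalty and fits its targets exactly? Where does it end? How much data prevents it?

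We study these questions for minimum path-norm interpolation by ReLU networks. The environment is a finite MDP observed at a high frame rate, together with many irrelevant Gaussian inputs. We work in a large-sample limit, with $n$ a sufficiently large multiple of $\log N$. This is the order of sample size that supervised regression needs. Our results are as follows.

1. **The implicit regularizer.** At every depth, interpolation behaves like minimizing the *root* mean squared TD error plus $\sqrt{2\log N/n}$ times the path norm (Theorem 4.1).
2. **Collapse to one neuron.** For almost every reward, if $n$ is below a constant multiple of $H\log N$, the only fixed point is a single neuron. Training converges to it whenever the TD error settles, and unconditionally in two families of problems (Theorem 3.1).
3. **A matching converse.** If $n$ is above a larger constant multiple of $H\log N$, training finds an optimal policy. The relative error of Monte Carlo regression has a bound independent of $H$ (Theorem 3.3).
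4. **A remedy.** Exempting the inputs of the first network from the norm gives exact value iteration at every horizon. This requires distinct reward values and either a hidden layer or a one-hot encoding (Theorem 5.1).

The mechanism is a feedback loop. Larger values make the bootstrapped targets noisier, and noisier targets make interpolation regularize more strongly. At long horizons the loop is in equilibrium only when the penalty is just below the level that would remove the last neuron.

## 2 Preliminaries

**Environment.** Let $(\mathcal S,\mathcal A,P,r,\gamma_0)$ be a finite MDP with $0<\gamma_0<1$ and optimal Q-function $Q_0$. We assume it is communicating: every state can be reached from every other under some actions. The set $Z=\mathcal S\times\mathcal A$ has $J\ge3$ elements.

We observe this task at a higher frame rate. For $H\ge2$, put
$$\gamma=1-\frac{1-\gamma_0}{H},\qquad \beta=\frac{\gamma_0}{\gamma H}.$$
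In each frame the agent collects $r(z)$. With probability $1-\beta$ its action is still running and $z$ is unchanged. With probability $\beta$ the action ends, the state moves to $s'\sim P(\cdot\mid z)$, and a new action is chosen. Let $B$ be the set of pairs available in the next frame, so $B=\{z\}$ or $B=\{s'\}\times\mathcal A$. The Bellman operator, of the intra-option type (Sutton et al., 1999), is
$$
(\mathcal TF)(z)=r(z)+\gamma\,\mathbb E\big[\max_BF\,\big|\, z\big]
=F(z)+r(z)+\frac{\gamma_0\,\mathbb E_{s'}\max_aF(s',a)-F(z)}{H}. \tag{1}
$$
Its fixed point is $Q^*=HQ_0$, so the optimal policies do not depend on $H$. Policy evaluation is the case $|\mathcal A|=1$.

**Data.** An *encoding* identifies $Z$ with distinct points of $\mathbb R^p$. The network sees $(z,\xi)$, where $\xi\sim\mathcal N(0,I_N)$ is drawn afresh in every frame. We call the coordinates of $z$ *relevant inputs* and those of $\xi$ *distractors*. The dataset has $n$ independent transitions $(z_i,\xi_i,B_i,\xi_i')$, with $z_i$ drawn from any distribution $\mu$ of full support. Inner products and norms on $\mathbb R^Z$ are those of $L^2(\mu)$, and $F^\circ$ denotes $F$ minus its mean.

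**Networks.** A network of depth 1 is an affine function. A network of depth $L+1$ is a finite sum $c+\sum_ja_j(f_j)_+$, where each $f_j$ has depth $L$. The *mass* of an input is the sum, over paths from that input to the output, of the product of absolute weights. The *path norm* is the total mass (Neyshabur et al., 2015). Biases are free.

> **Algorithm 1: minimum-norm fitted Q-iteration (FQI).** Set $f_0=0$. For $k=0,1,\dots$:
> 1. Compute $y_i=r(z_i)+\gamma\max_{z'\in B_i}f_k(z',\xi_i')$.
> 2. Let $f_{k+1}$ have least path norm among depth-$L$ networks with $f(z_i,\xi_i)=y_i$ for all $i$.

Ties may be broken by any measurable function of the labeled training set that returns a network using at most $e^{o(n)}$ inputs. Minimizers using at most $(n+1)^L$ inputs exist (Lemma A.1).

For $L=1$, step 2 is what gradient flow computes on a diagonal linear network, in the limit of small initialization (Appendix A.5). For $L\ge2$ it is a model of implicit bias, and we do not claim that gradient descent implements it.

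**The cost of a value function.** For $F\in\mathbb R^Z$, let $R(F)$ be the least path norm of a depth-$L$ network on the relevant inputs that equals $F$. We assume $R$ is finite. This is automatic for $L\ge2$, and for $L=1$ it means that the encoding is affinely independent. Thus every Bellman backup is representable.

On centered functions $R$ is a norm. Its unit ball $K$ is a polytope, and each vertex of $K$ is, up to sign and centering, a single unit of the last hidden layer (Lemma A.1). For $L=1$ the units are the inputs. Put $C_R=\max_{F\ne0}R(F)/\|F\|$.

**Assumption 2.1 (in force throughout).** All quantities other than $n$ and $N$ are fixed, and $n\to\infty$ with
$$\sqrt{2\log N/n}\;\to\;\kappa\in\big(0,\,1/(2C_R)\big].$$

We write $\chi=\kappa\sqrt H$, so that $\chi^2=\lim 2H\log N/n$. Positive constants $c,C$ may depend on the base MDP, $\mu$, the encoding and $L$. They never depend on $\kappa$ or $H$.

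**Features.** Rescale each unit $\phi_j$ of the last hidden layer so that its path norm equals the absolute value of its outgoing weight, discarding units for which either is zero. The *feature matrix* $\Phi$ has columns $(\mathbb E_\xi\phi_j(\cdot,\xi))^\circ\in\mathbb R^Z$. As in Kumar et al. (2021), $\mathrm{srank}_\delta(\Phi)$ is the least number of singular values that account for a fraction $1-\delta$ of their sum.

## 3 Implicit Under-Parameterization in Minimum-Norm Q-Iteration

Theorem 4.1 below shows that each $f_k$ converges, as $n\to\infty$, to a deterministic $F_k\in\mathbb R^Z$. These limits obey $F_{k+1}=\Psi(F_k)$ for an explicit map $\Psi$, with $F_0=0$ and $F_1=r$. Let $\ell_k$ be the limiting root mean squared TD error of $f_{k+1}$ on held-out transitions, with targets computed from $f_k$.

For every reward outside a finite union of hyperplanes, $\langle r,\cdot\rangle$ has a unique maximizer $g$ on $K$. This is the neuron with the largest covariance with the immediate reward per unit of path norm.

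**Definition 1.** FQI *collapses* if $F_k$ converges and $F_k^\circ$ is a positive multiple of $g$ for all large $k$.

**Theorem 3.1 (collapse).** *Suppose the maximizer $g$ is unique. There are constants $c,C$ such that the following hold whenever $\chi\ge C$.*

*(a) $\|F_k^\circ\|\le (C/\chi)\,\|(Q^*)^\circ\|$ for every $k$.*

*(b) $\Psi$ has exactly one fixed point. It has the form $t_*g+\text{constant}$ with $t_*>0$, and it is locally attracting.*

*(c) Either FQI collapses to this fixed point, or $\limsup_k\ell_k>(1+c)\liminf_k\ell_k$.*

*(d) If also $\kappa\le c$, then FQI collapses in each of these cases:*

- *(i) The encoding is one-hot and $\mu$ is uniform. The MDP and the depth are arbitrary. Here $F_k^\circ$ is a positive multiple of $g$ for all $k\ge CH/\chi$.*
- *(ii) $|\mathcal A|=1$ and $P(\cdot\mid z)=\mu$ for all $z$. The encoding, $\mu$ and the depth are arbitrary.*

The theorem concerns the functions that are learned. The next result transfers it to the features of the trained networks, whichever minimizer is returned.

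**Proposition 3.2 (feature rank).** *Each statement holds with probability tending to one.*

*(a) If $g$ is unique and $F_k^\circ$ is a positive multiple of $g$, then the features of $f_k$ have $\mathrm{srank}_\delta(\Phi)=1$, for any fixed $\delta\in(0,1)$.*

*(b) For almost every reward and any sufficiently small fixed $\delta$, the features of $f_1$ have $\mathrm{srank}_\delta(\Phi)=J-1$ if $L=1$, and $\mathrm{srank}_\delta(\Phi)\ge(J-1)/(p+2)$ if $L=2$.*

For example, take a diagonal linear network in case (i), or a two-layer ReLU network with $J\gg p$ in case (ii). The first fit has high rank. Further fits to the same dataset, all with zero training error, reduce the rank to one.

### 3.1 Understanding the Collapse and its Implications

**How does the collapse affect performance?** The neuron $g$ depends on neither $P$ nor $\gamma_0$. The collapsed network therefore ranks actions in the same way whatever their consequences.

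In case (i), $g$ is the centered indicator of one state-action pair, up to sign. The limit then assigns equal values to all actions at every state but one. If the transitions do not depend on the action, the first iterate $F_1=r$ already has an optimal greedy policy, and further training erases it.

**Is bootstrapping responsible, and does more data help?** Let *Monte Carlo regression* mean one application of step 2 of Algorithm 1, with labels equal to independent discounted returns of an optimal policy started from $z_i$.

**Theorem 3.3 (when collapse does not occur).**

*(a) If $\chi\le c$, then $\limsup_k\|F_k-Q^*\|_\infty\le C\chi H$, and every greedy policy of $F_k$ is optimal for all large $k$.*

*(b) For every $H$, Monte Carlo regression converges to a function $F$ with $\|F-Q^*\|_\infty\le C\kappa H$.*

*(c) For almost every reward and $\kappa\le c$, view the limiting fit as a function of the mean label, with the label variance held fixed. Its derivative at the Monte Carlo solution is the identity on $\mathbb R^Z$. If $\chi\ge C$, its derivative at the fixed point of FQI has range $\mathrm{span}\{1,g\}$.*

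Since $Q^*=HQ_0$, the relative errors in (a) and (b) are of order $\chi$ and $\kappa$. Together with Theorem 3.1, part (a) places the sample requirement of this form of FQI at $n\asymp H\log N$.

Part (c) measures under-parameterization without reference to a particular layer, so it gives a comparison at every depth. The same learner responds to its targets in $J$ directions under Monte Carlo training, and in two at the bootstrapped fixed point.

## 4 Theoretical Analysis of the Collapse

### 4.1 The Implicit Regularizer

Define the noise level of the targets generated by $F$ through
$$\sigma(F)^2=\gamma^2\,\mathbb E\,\mathrm{Var}\big(\max_BF\,\big|\, z\big).$$

**Theorem 4.1.** *Let $F_0=0$ and $F_{k+1}=\Psi(F_k)$, where*
$$\Psi(F)=\operatorname*{arg\,min}_{G\in\mathbb R^Z}\ \sqrt{\|G-\mathcal TF\|^2+\sigma(F)^2}+\kappa R(G). \tag{2}$$
*For each fixed $k$, $\mathbb E_{z,\xi}\big(f_k(z,\xi)-F_k(z)\big)^2\to0$ in probability. The same holds if every iteration receives a fresh dataset of size $n$.*

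**Proof strategy.** The network can memorize any residual through the distractors, at a cost equal to the root mean square of the residual divided by $\kappa$. The main step is to show that no deep network memorizes more cheaply. We approximate the network by one with boundedly many distractors, reveal these in decreasing order of mass, and bound the resulting martingale by summation by parts. Appendix A has the details.

Exponentially many distractors are needed because the path norm measures weights in $\ell_1$. Appendix A.4 derives the same recursion for any $N\gg n$, when the distractors are individually weak and their weights are measured in the Euclidean norm.

### 4.2 How Bootstrapping Compounds It

For centered functions, the optimality condition for (2) reads
$$F_{k+1}=F_k+r+O(\|F_k\|/H)-\lambda_kv_k,\qquad v_k\in\partial R(F_{k+1}),\qquad \lambda_k\asymp\frac{\chi\|F_k\|}{H}.$$
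Discounting and transitions contribute the term of order $\|F_k\|/H$. The regularizer contributes a term $\chi$ times larger. The reason is that an event of probability $1/H$ moves the mean of a target by order $\|F_k\|/H$, but gives it a standard deviation of order $\|F_k\|/\sqrt H$.

For large $\chi$, a fixed point must therefore satisfy $\lambda v\approx r$. Only multiples of $g$ have a subgradient close to the direction of $r$, apart from zero, which is not a fixed point. Appendix B makes this precise and treats the dynamics. The difficulty there is that $\lambda_k$ depends on $F_k$, so the usual contraction argument does not apply.

## 5 Mitigating Under-Parameterization

The first fit has noiseless targets and finds the inputs needed to predict the reward. The collapse occurs because later fits must pay for those inputs again, against noisy targets. We can remove that charge.

Fix a threshold $\tau>0$, and let $I$ be the set of inputs whose mass in $f_1$ exceeds $\tau$. *Protected FQI* is Algorithm 1, except that $f_2,f_3,\dots$ minimize only the mass of the inputs outside $I$.

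**Theorem 5.1.** *Suppose $r$ takes $J$ distinct values, and either $L\ge2$ or the encoding is one-hot. Let*
$$0<\tau<\min_{z\ne z'}\frac{|r(z)-r(z')|}{\|z-z'\|_1}.$$
*For every $H$ and each fixed $k$, the iterate $f_k$ of protected FQI converges to $\mathcal T^k0$ in the sense of Theorem 4.1.*

Protected FQI uses the same one-step transitions and still interpolates its targets. Under these hypotheses, the dataset on which Algorithm 1 fails contains enough information to recover $Q^*$.

## 6 Related Work

**Rank collapse.** The phenomenon and the idea of compounding are due to Kumar et al. (2021). They build on Mobahi et al. (2020), who showed that self-distillation amplifies an explicit Hilbert-space penalty. Kumar et al. (2022) derived a different implicit regularizer from gradient noise near TD fixed points. Gulcehre et al. (2022) found empirically that bootstrapping alone does not always produce collapse, which is consistent with a threshold. Lyle et al. (2021) and Le Lan et al. (2023) studied idealized representation dynamics, and Li et al. (2026) proved that TD updates acquire useful features in a constructed family of MDPs. These works do not derive collapse in general MDPs from an unpenalized learner, or identify its limit and sample threshold.

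**Interpolation.** That irrelevant features regularize an interpolator is known for linear models (Bartlett et al., 2020; Zhou et al., 2020). Koehler et al. (2021) and Zhou et al. (2023) combine a sharp bound on root losses with a bound on the cost of interpolation. Their results cover Gaussian linear and single-index models. We follow that plan, and Lemma A.2 supplies the sharp constant for deep networks of unrestricted width in our regime. The objective in (2) is a population square-root lasso (Belloni et al., 2011).

**Other ingredients.** Lemma A.3 is a form of the Gaussian quotient property (Gluskin, 1989; Wojtaszczyk, 2010). We use Maurey's sampling argument, which Barron and Klusowski (2018) applied to deep networks, and a union bound like the one for the generalized random energy model (Derrida, 1985). Lemma B.3 is a nonlinear spectral decomposition in the sense of Burger et al. (2016). Protected FQI combines reward prediction (Jaderberg et al., 2016) with adaptive penalty weights (Zou, 2006).

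Hao et al. (2021) give upper bounds for FQI with an explicit lasso penalty. Tallec et al. (2019) describe a separate failure at high frame rates, in which relative action gaps vanish. In our model those gaps are independent of $H$.

## 7 Discussion

In the model studied here, a preference for small weights is enough to produce implicit under-parameterization. No rank penalty, training error or inherited weights are needed, and unlimited width does not prevent it. The quantity that decides the outcome is $H\log N/n$.

The results have three main limits. They take $n\to\infty$ before $k\to\infty$, on a finite state space. They describe gradient descent itself only for diagonal linear networks. Outside the two cases of Theorem 3.1(d), we have not excluded persistent oscillation, although part (a) shows that the values are badly wrong in either event.

# Appendices

## A Proofs for Sections 2 and 4.1

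Write $m_z(f)$ and $m_\xi(f)$ for the total mass of the relevant inputs and of the distractors. A network is Lipschitz in each input, with the mass of that input as a Lipschitz constant. Let $\Xi$ and $\Xi'$ be the $n\times N$ matrices with rows $\xi_i$ and $\xi_i'$, let $\Xi_j$ be the $j$th column of $\Xi$, and put $\|e\|_n=\|e\|_2/\sqrt n$. "With high probability" means with probability tending to one.

We use two standard facts. If $h$ is a $w$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,h\le w^2$ and $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2w^2/2}$. In particular, with high probability,
$$\max_j\|\Xi_j\|_n\le\kappa+2. \tag{3}$$

### A.1 The Path-Norm Ball

**Lemma A.1.** *Let $X$ be a finite set of input points. Define the cost of a network as the total mass of some fixed set of inputs. Then*
$$E_L=\{(F,t):\text{some depth-}L\text{ network of cost at most }t\text{ equals }F\text{ on }X\}$$
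*is a finitely generated cone. Each of its elements is realized by a network using at most $(|X|+1)^L$ inputs.*

*Proof.* The cone $E_1$ is finitely generated. The cone $E_{L+1}$ is generated by $(\pm1,0)$, $(0,1)$ and the pairs $(\pm F_+,t)$ with $(F,t)\in E_L$. Split $E_L$ according to the orthant containing $F$. Each piece is finitely generated and $F\mapsto F_+$ is linear on it, so finitely many generators suffice. By Carathéodory's theorem, every sum in the network needs at most $|X|+1$ terms. ∎

Thus all the minima used in the paper are attained. Taking $X=Z$ shows that $R$ is a polyhedral seminorm, which vanishes exactly on constants. Its unit ball $K$ among centered functions is the convex hull of the signed, centered units of path norm one. Every vertex of $K$ is therefore such a unit.

### A.2 The Cost of Memorization

For $z_1,\dots,z_n\in Z$ and $y\in\mathbb R^n$, put
$$\hat\ell(f)^2=\frac1n\sum_i\big(y_i-f(z_i,\xi_i)\big)^2,\qquad \tilde\ell(f)^2=\frac1n\sum_i\mathbb E_\xi\big(y_i-f(z_i,\xi)\big)^2 .$$

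**Lemma A.2.** *Let $2\log N/n\to\kappa^2$, where $\kappa=0$ is allowed, and fix $M,\varepsilon>0$. For deterministic $(z_i,y_i)$, with high probability every depth-$L$ network with $m_\xi(f)\le M$ and $\max_z|f(z,0)|\le M$ satisfies*
$$|\hat\ell(f)-\tilde\ell(f)|\le\kappa\,m_\xi(f)+\varepsilon .$$
*The probability bound does not depend on $(z_i,y_i)$.*

*Proof.* **Step 1: normal form.** Put $\mathcal H_1=\mathrm{conv}\{\pm\xi_j\}$, where $\xi_j$ denotes a coordinate of $\xi$, and
$$\mathcal H_{l+1}=\mathrm{conv}\big\{\pm[(h+b(z))_+-b(z)_+]\;:\;h\in\mathcal H_l,\ b\in\mathbb R^Z\big\}.$$
Every network has the form $f(z,\xi)=f(z,0)+m_\xi(f)\,h(z,\xi)$ with $h\in\mathcal H_L$. This follows by induction on the depth, taking $b=f_j(\cdot,0)/m_\xi(f_j)$ for each subnetwork $f_j$ with $m_\xi(f_j)>0$.

Let $\nu$ be the sum of the two probability measures that define $\hat\ell$ and $\tilde\ell$. Both losses are 1-Lipschitz in $L^2(\nu)$. On the event (3), each coordinate $\xi_j$ has $L^2(\nu)$ norm at most $C_0=\kappa+3$. Since $|(h+b)_+-b_+|\le|h|$, the same bound holds throughout every $\mathcal H_l$.

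**Step 2: reduction to templates.** In a Hilbert space, a convex combination of vectors of norm at most $C_0$ lies within $C_0/\sqrt q$ of an average of $q$ of them, as independent sampling shows. Apply this from the top layer down. We obtain $h'\in\mathcal H_L$ within $LC_0/\sqrt q$ of $h$, given by a tree with $q^L$ leaves, each of mass $q^{-L}$. Choose the constant $q$ so that $MLC_0/\sqrt q\le\varepsilon/8$.

Clip the biases to $[-n,n]$. This changes nothing where all leaves are at most $n$ in absolute value, which by (3) includes the sample. Elsewhere both functions are bounded by the largest leaf, so the change in $L^2(\nu)$ is uniformly $o(1)$. Then round the biases and $f(\cdot,0)$ to multiples of $1/n$, and round $m_\xi(f)$ up to a positive multiple $m$ of $1/n$. This costs another $o(1)$.

The result is a *template* function of $z$ and of $d\le q^L$ real variables, evaluated at distinct distractors $j_1,\dots,j_d$. The number of templates is polynomial in $n$. Order the variables so that their masses satisfy $w_1\ge\dots\ge w_d>0$. These masses sum to $m$.

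**Step 3: concentration.** Fix a template and a tuple $(j_1,\dots,j_d)$. Then $\hat\ell$ is $(w_l/\sqrt n)$-Lipschitz in the column $\Xi_{j_l}$. Since $\mathbb E\hat\ell^{\,2}=\tilde\ell^{\,2}$, the variance bound gives $|\mathbb E\hat\ell-\tilde\ell|\le m/\sqrt n$.

Let $D_l$ be the martingale increment of $\hat\ell$ obtained by revealing $\Xi_{j_l}$ after $\Xi_{j_1},\dots,\Xi_{j_{l-1}}$, and put $S_l=\sum_{i\le l}D_i/w_i$. Given the earlier columns, $D_l/w_l$ is a centered $n^{-1/2}$-Lipschitz function of $\Xi_{j_l}$. Hence, for $\varepsilon'>0$,
$$\Pr\big(|S_l|>l(\kappa+\varepsilon')\big)\le2e^{-nl(\kappa+\varepsilon')^2/2}.$$
The variable $S_l$ is specified by the template and $(j_1,\dots,j_l)$, and there are at most $N^l=e^{nl(\kappa^2+o(1))/2}$ such tuples. With high probability, therefore, $|S_l|\le l(\kappa+\varepsilon')$ for all templates, all $l$ and all tuples. Setting $w_{d+1}=0$ and summing by parts gives
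$$|\hat\ell-\mathbb E\hat\ell|=\Big|\sum_l(w_l-w_{l+1})S_l\Big|\le(\kappa+\varepsilon')\sum_l l\,(w_l-w_{l+1})=(\kappa+\varepsilon')m .$$
Take $\varepsilon'=\varepsilon/(4M+4)$ and add the errors from Step 2. ∎

**Lemma A.3.** *Fix $0<\varepsilon<\kappa$. With high probability, every $e\in\mathbb R^n$ equals $\Xi u$ for some $u$ with $\|u\|_1\le\|e\|_n/(\kappa-\varepsilon)$.*

*Proof.* Fix a Euclidean unit vector $x$. Independence of the columns and the Gaussian tail estimate give
$$\Pr\Big(\max_jx^\top\Xi_j<(\kappa-\varepsilon/2)\sqrt n\Big)\le\exp(-e^{an})$$
for some $a>0$ and all large $n$. Take a union bound over a net of the sphere with mesh $\varepsilon/(2\kappa+4)$ and size $e^{O(n)}$. By (3), $\max_jx^\top\Xi_j\ge(\kappa-\varepsilon)\sqrt n$ for every unit vector $x$. So $\mathrm{conv}\{\pm\Xi_j\}$ contains the Euclidean ball of that radius, which is the claim. ∎

### A.3 Proof of Theorem 4.1

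**Proposition A.4 (one fit).** *Let $(z_i,Y_i)$ be independent copies of $(z,Y)$, independent of $\Xi$, with $z\sim\mu$ and $Y$ bounded. Let $y$ be any random labels with $\|y-Y\|_n\to0$ in probability, and let $f$ be a minimum path-norm interpolant of $y$. The functional*
$$\mathcal J(G)=\big(\mathbb E(Y-G(z))^2\big)^{1/2}+\kappa R(G)$$
*has a unique minimizer $F$, and in probability*
$$\mathbb E_{z,\xi}(f-F)^2\to0,\qquad m_z(f)\to R(F),\qquad \kappa\,m_\xi(f)\to\big(\mathbb E(Y-F(z))^2\big)^{1/2}.$$

*Proof.* If $Y$ is not a function of $z$, then $\mathcal J$ is strictly convex and coercive. If $Y=F(z)$, then $\mathcal J(G)-\mathcal J(F)\ge(1-\kappa C_R)\|G-F\|$. In both cases the minimizer is unique.

*Upper bound.* Take a network that represents $F$ at cost $R(F)$. Add a linear function of $\xi$ that fits the residual, using Lemma A.3. On the sample, a linear function can be passed through hidden layers at no extra cost by using large biases. Hence
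$$\kappa\big(m_z(f)+m_\xi(f)\big)\le\mathcal J(F)+o(1). \tag{4}$$
In particular the masses are bounded. The values $f(z,0)$ are bounded too, because $\|(f(z_i,0))_i\|_n\le\|y\|_n+C_0m_\xi(f)$ and each $z$ has positive limiting frequency.

*Lower bound.* Put $\bar f=\mathbb E_\xi f(\cdot,\xi)$ and $U=\mathbb E_z\mathrm{Var}_\xi f$. Both are bounded. For fixed $\xi$, the function $f(\cdot,\xi)$ is a network of path norm $m_z(f)$. By convexity,
$$m_z(f)\ge R(\bar f). \tag{5}$$
Apply Lemma A.2 conditionally on $(z_i,Y_i)$, with labels $Y$. Here $\hat\ell(f)=\|y-Y\|_n\to0$. The law of large numbers holds uniformly over bounded subsets of $\mathbb R^Z$, so
$$\kappa\,m_\xi(f)\ge\big(\mathbb E(Y-\bar f(z))^2+U\big)^{1/2}-o(1). \tag{6}$$

Together, (4)–(6) give
$$\big(\mathbb E(Y-\bar f(z))^2+U\big)^{1/2}+\kappa R(\bar f)\le\mathcal J(F)+o(1).$$
The left side is a continuous function of $(\bar f,U)$, and its unique minimizer over $U\ge0$ is $(F,0)$. By compactness, $\bar f\to F$ and $U\to0$. Then (4) forces both (5) and (6) to be tight in the limit. ∎

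*Proof of Theorem 4.1.* We argue by induction on $k$, carrying along the bounds on $m_\xi(f_k)$ and $f_k(\cdot,0)$ from the preceding proof. Put $Y_i=r(z_i)+\gamma\max_{B_i}F_k$. These labels are independent of $\Xi$, and $\mathcal J$ is then the objective in (2). By Proposition A.4, it suffices to show that for each $z\in Z$,
$$\frac1n\sum_i\big(f_k(z,\xi_i')-F_k(z)\big)^2\to0. \tag{7}$$

The difficulty is that $f_k$ depends on $\Xi'$. Condition on all the other data. Then $f_1$ is fixed, and $f_{j+1}$ depends on $\Xi'$ only through the columns used by $f_1,\dots,f_j$. Let $N_0=e^{o(n)}$ bound the number of inputs used by one network. List the columns used by $f_1,\dots,f_k$ in order of first use, and pad the list with unused columns to length $kN_0$. Each new index is determined by the columns already listed. The list is therefore a matrix of independent standard Gaussians.

Apply Lemma A.2 to this matrix, with $\kappa=0$, labels $0$, all $z_i=z$, and the network $f_k$ shifted by the constant $F_k(z)$. The induction hypothesis gives $\tilde\ell\to0$, so $\hat\ell\to0$. This is (7). With fresh datasets, $f_k$ is independent of $\Xi'$ and the same argument applies. ∎

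It follows that $\ell_k^2=\|F_{k+1}-\mathcal TF_k\|^2+\sigma(F_k)^2$. Also $F_1=r$, because $\sigma(0)=0$.

### A.4 Polynomially Many Distractors

Suppose instead that $N/n\to\infty$ and $\xi\sim\mathcal N(0,(\kappa^2n/N)I_N)$, with $\kappa$ in the same range. Charge each first-layer unit the Euclidean norm of its distractor weights. Choose minimizers whose distractor weights lie in the row space of $\Xi$. This is possible because projecting onto that space preserves the fit and does not raise the cost.

All $n$ singular values of $\Xi/\sqrt n$ tend to $\kappa$, which gives Lemma A.3 with $\|u\|_2$ in place of $\|u\|_1$. Now $\mathcal H_1=\{u^\top\xi:\|u\|_2\le1\}$. Its elements have norm at most $\kappa+o(1)$ on the sample and $o(1)$ in the population. These bounds pass to $\mathcal H_L$, so Lemma A.2 follows from the triangle inequality. Finally, $\Xi'/\sqrt n$ has operator norm $o(1)$ on the row space of $\Xi$, which gives (7). Thus Theorem 4.1 holds unchanged.

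### A.5 Gradient Flow When $L=1$

Consider the diagonal network $c+\sum_j(u_j^2-v_j^2)x_j$ on inputs $x=(z,\xi)$. Keep $c$ at its least-squares value, which amounts to centering the data. Run gradient flow on the squared loss from $u=v=\alpha\mathbf 1$.

In the coefficients $u_j^2-v_j^2$ this is a mirror flow on a convex loss with minimum zero, and it converges to an interpolant. Woodworth et al. (2020, Theorems 1 and 2) show that the $\ell_1$ norm of that interpolant tends to the minimum as $\alpha\to0$. Its limit points therefore solve step 2 of Algorithm 1.

They also meet the tie-breaking condition. By linear programming duality, the signed columns used by a minimizer lie on one affine hyperplane that misses the origin. Almost surely, no $n+1$ signed Gaussian columns do so.

## B Proof of Theorem 3.1

We have $\Psi(F+a)=\Psi(F)+\gamma a$ for constants $a$, so the centered parts of the iterates evolve on their own. The mean follows an affine recursion with slope $\gamma$, driven by the centered part. It converges when the centered part does, and it is determined at a fixed point. In this appendix we therefore center both $r$ and the iterates.

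Put
$$\eta=\frac{\kappa}{\sqrt H}=\frac\chi H=\frac{\kappa^2}\chi,\qquad\lambda_*=\langle r,g\rangle>0 .$$
Taking $\chi$ large makes $\eta$ small.

### B.1 The Recursion and Part (a)

**Lemma B.1.** *For centered $F$, the next centered iterate satisfies*
$$F^+=F+r+d(F)-\lambda v,\qquad v\in\partial R(F^+),\quad\|v\|\le C_R, \tag{8}$$
*where $\lambda/\kappa$ is the root TD error and*
$$\kappa\sigma(F)\le\lambda\le(1+C\kappa^2)\,\kappa\sigma(F).$$
*The maps $d$ and $\sigma$ are continuous and positively homogeneous. Moreover $\|d(F)\|\le C\|F\|/H$, the function $\kappa\sigma$ is $C\eta$-Lipschitz, and $\kappa\sigma(F)\ge c\eta\|F\|$.*

*Proof.* Let $d(F)$ be the centered last term of (1). Subgradients of $R$ are centered and satisfy $\|v\|^2\le R(v)\le C_R\|v\|$. If $\sigma(F)>0$, the optimality condition for (2) is (8), with
$$\lambda^2=\kappa^2\big(\lambda^2\|v\|^2+\sigma(F)^2\big).$$
Since $\kappa C_R\le1/2$, this gives the bounds on $\lambda$. If $\sigma(F)=0$, the fit is exact and (8) holds with $\lambda=0$.

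Let $X=\max_aF(s',a)-F(z)$, with $z\sim\mu$ and $s'\sim P(\cdot\mid z)$. Then $\max_BF-F(z)$ is $X$ times an independent Bernoulli variable of mean $\beta$, where $\gamma_0/H\le\beta\le1/H$. This gives the Lipschitz bound, and also
$$\sigma(F)^2\ge\gamma^2\beta(1-\beta)\,\mathbb EX^2 .$$
If $\mathbb EX^2=0$, then $V(s)=\max_aF(s,a)$ does not increase along any possible transition. The MDP is communicating, so $V$ is constant, and then so is $F$. By compactness and homogeneity, $\mathbb EX^2\ge c\|F\|^2$ on centered functions. ∎

Equation (8) says that $F^+=\mathrm{prox}_\lambda(F+r+d(F))$, where $\mathrm{prox}_\lambda$ is the nonexpansive proximal map of $\lambda R$.

Take the inner product of (8) with $F^+$ and use $\langle v,F^+\rangle=R(F^+)\ge c\|F^+\|$. For large $\chi$ we get
$$\|F^+\|\le(1-c\eta)\|F\|+\|r\|. \tag{9}$$
So the ball $\mathcal B=\{\|F\|\le\|r\|/(c\eta)\}$ contains every $F_k$ and every fixed point. Its radius is $CH/\chi$, while $\|(Q^*)^\circ\|=H\|Q_0^\circ\|$, and $Q_0^\circ\ne0$ because $r$ is not constant. This proves (a).

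On $\mathcal B$ we have
$$\|d(F)\|\le C/\chi,\qquad\lambda\le C,\qquad|\lambda-\kappa\sigma(F)|\le C\kappa^2 . \tag{10}$$

### B.2 Part (b)

Let $\mathcal N$ be the open cone of centered $e$ for which $g$ is the only maximizer of $\langle e,\cdot\rangle$ on $K$. It contains $r$. For large $\chi$ it also contains $r+d(F)$ for every $F\in\mathcal B$.

A fixed point $F$ is nonzero, because $0$ is mapped to $r$. It satisfies $\lambda v=r+d(F)\in\mathcal N$. Since $v\in\partial R(F)$, the point $F/R(F)$ maximizes $\langle v,\cdot\rangle$ on $K$. Thus $F$ is a positive multiple of $g$.

For centered $y$ and $\sigma\ge0$, let $u(y,\sigma)$ minimize $(\|y-ug\|^2+\sigma^2)^{1/2}+\kappa u$ over $u\in\mathbb R$. Let $y_\perp$ be the part of $y$ orthogonal to $g$. Since $\|g\|\ge1/C_R\ge2\kappa$, direct minimization gives
$$u(y,\sigma)=\frac{\langle y,g\rangle}{\|g\|^2}-\frac{\kappa\,(\|y_\perp\|^2+\sigma^2)^{1/2}}{\|g\|\,(\|g\|^2-\kappa^2)^{1/2}} . \tag{11}$$
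If the fit to mean label $y$ with noise level $\sigma$ is a positive multiple of $g$, it must equal $u(y,\sigma)g$. Conversely, when $\sigma>0$ the residual $e=y-ug$ satisfies $\langle e,g\rangle=\kappa(\|e\|^2+\sigma^2)^{1/2}$. If $e\in\mathcal N$, then $e/\langle e,g\rangle\in\partial R(g)$. The optimality condition therefore gives
$$\sigma>0,\quad u>0,\quad e\in\mathcal N\quad\Longrightarrow\quad\text{the fit equals }u(y,\sigma)\,g. \tag{12}$$

For $t\ge0$ put $\varphi(t)=u\big(tg+r+t\,d(g),\,t\sigma(g)\big)$. By (11) and Lemma B.1, this function has the following properties.

- It is concave, with slope at least $1-C\eta>0$.
- It satisfies $\varphi(t)\le C+(1-c\eta)t$.
- It has $\varphi(0)>0$. Indeed $\|r\|^2\le\lambda_*R(r)\le\lambda_*C_R\|r\|$, so $\|r-ug\|+\kappa u$ has negative derivative at $u=0$.

Hence $\varphi$ has exactly one fixed point $t_*$, with $0<t_*\le C/\eta$, and all its orbits converge monotonically to $t_*$. At $t_*$ the residual is $r+t_*d(g)$, which lies in $\mathcal N$ for large $\chi$. By (12), $t_*g$ is a fixed point of the centered iteration, and it is the only one.

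The conditions in (12) are open. A neighborhood of $t_*g$ is therefore mapped into the ray $\mathbb R_+g$, close to $t_*g$, and from there the iterates follow $\varphi$. This proves (b).

The same description shows that, to prove collapse, it is enough to show that $F_k$ is a positive multiple of $g$ for all large $k$.

### B.3 Part (c)

Let $D(F)$ be the distance from $F$ to the ray $\mathbb R_+g$. For $e\in\mathcal N$, let $\mathrm{gap}(e)$ be the minimum of $\langle e,g-a\rangle$ over vertices $a\ne g$ of $K$. Write $F$ as a nonnegative combination of vertices with total weight $R(F)$. The weight on vertices other than $g$ is at least $cD(F)$, so
$$\langle e,g\rangle R(F)-\langle e,F\rangle\ge c\,\mathrm{gap}(e)\,D(F). \tag{13}$$

**Lemma B.2.** *Let $e\in\mathcal N$. Suppose either that $e=r$, or that $e-r$ is a multiple of $g$ and $\langle F^+,g\rangle\ge0$. Then*
$$D(F^+)\le\Big(D(F)+\|d(F)\|+C_R\big|\lambda-\langle e,g\rangle\big|-c\,\mathrm{gap}(e)\Big)_+ .$$

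*Proof.* Let $tg$ be the point of the ray nearest to $F^+$, and put $h=F^+-tg$. Then $\|h\|^2=\langle h,F^+\rangle$ and $\langle h,g\rangle\le0$, with equality in the latter if $\langle F^+,g\rangle\ge0$. It follows that $\langle h,F\rangle\le\|h\|D(F)$ and $\langle h,r\rangle=\langle h,e\rangle$.

Since $\langle v,F^+\rangle=R(F^+)$ and $\langle v,g\rangle\le1$, inequality (13) gives
$$\big\langle h,\langle e,g\rangle v-e\big\rangle\ge\langle e,g\rangle R(F^+)-\langle e,F^+\rangle\ge c\,\mathrm{gap}(e)\|h\| .$$
If $h\ne0$, take the inner product of (8) with $h$ and divide by $\|h\|$. ∎

Recall that $\lambda_k=\kappa\ell_k$. From (8) and (10),
$$\langle F_{k+1}-F_k,g\rangle\ge\lambda_*-\lambda_k-C/\chi, \tag{14}$$
$$\|F_{k+1}\|^2\le\|F_k\|\,\|F_{k+1}\|-(\lambda_k-\lambda_*-C/\chi)\,R(F_{k+1}).$$
The iterates are bounded, so the first inequality forces $\limsup\lambda_k\ge\lambda_*-C/\chi$. The second forces $\liminf\lambda_k\le\lambda_*+C/\chi$. Otherwise $\|F_k\|$ would eventually fall by a fixed amount at each step until it reached zero, where $\lambda_k=0$.

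Suppose $\limsup\lambda_k\le(1+c)\liminf\lambda_k$, with $c$ small and $\chi$ large. Then $\lambda_k$ eventually stays in a prescribed small neighborhood of $\lambda_*$. By Lemma B.2 with $e=r$, the distance $D(F_k)$ falls by a fixed amount at each step until it is zero, and it then stays zero. The iterates are nonzero because $\lambda_k>0$. This proves (c).

### B.4 Part (d), One-Hot Encodings

Here $|f(z)-f(0)|$ is at most the mass of the input that indicates $z$. Hence, at every depth,
$$R(F)=\min_a\sum_z|F(z)-a|,$$
with equality attained by a linear function. The vertices of $K$ are the functions $\pm\mathbf 1_z^\circ$. The dual unit ball consists of the centered $v$ with $\|v\|_\infty\le J$.

**Lemma B.3.** *There are $p_1,\dots,p_M$ in the dual unit ball, with $p_1=g/\|g\|^2$ and $\langle p_j,g\rangle=1$ for all $j$, such that the following hold with $\psi_j=p_j-p_{j-1}$ and $p_0=0$.*

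*First, $r=\sum_jb_j\psi_j$ with $\lambda_*=b_1>b_2\ge\dots\ge b_{M+1}=0$. Second, for all $x_1\ge\dots\ge x_M\ge0$ and $\lambda\ge0$,*
$$\mathrm{prox}_\lambda\Big(\sum_jx_j\psi_j\Big)=\sum_j(x_j-\lambda)_+\psi_j .$$

*Proof.* Partition $Z$ into $I^+,I^-,I^0$, with $|I^\pm|\le J/2$ and $I^0\ne\emptyset$. Let $\mathcal C$ be the cone of centered functions that equal some constant on $I^0$, are at least that constant on $I^+$, and are at most that constant on $I^-$. Let $p$ equal $J$ on $I^+$, $-J$ on $I^-$, and $J(|I^-|-|I^+|)/|I^0|$ on $I^0$.

The function $p$ lies in both $\mathcal C$ and the dual ball. If $F\in\mathcal C$ has value $a$ on $I^0$, then $\langle p,F\rangle=\sum_z|F(z)-a|\ge R(F)$. So $p\in\partial R(F)$ for every $F\in\mathcal C$, and $R$ is linear on $\mathcal C$.

Start with the partition given by comparing $r$ with a median value that $r$ attains. Subtract from $r$ the largest multiple of $p$ that leaves it in $\mathcal C$. This multiple is finite because $R(p)>0$. The remainder lies in the cone obtained by moving one point into $I^0$. Repeat until $I^0=Z$.

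Index the resulting cones by $j=|I^+|+|I^-|$. Then $\mathcal C_1\subset\dots\subset\mathcal C_M$, and $r=\sum_jc_jp_j$ with $c_j\ge0$. We have $p_1=g'/\|g'\|^2$ for a vertex $g'$, and $\langle p_j,g'\rangle=1$ for all $j$. So $g'$ maximizes $\langle r,\cdot\rangle$ on $K$, which gives $g'=g$ and $\sum_jc_j=\lambda_*$. If $c_1=0$, then $|r|$ would attain its maximum at two points, contradicting uniqueness of $g$. Put $b_j=\sum_{l\ge j}c_l$.

For the second claim, let $i$ be the number of indices with $x_j>\lambda$, and set $x_{M+1}=0$. The proposed output is a nonnegative combination of $p_1,\dots,p_i$. The input minus the output is
$$\sum_{j\ge\max(i,1)}\big(\min(x_j,\lambda)-\min(x_{j+1},\lambda)\big)p_j .$$
If $i\ge1$, this is $\lambda$ times a convex combination of $p_i,\dots,p_M$, all of which are subgradients at the output. If $i=0$, it lies in $\lambda\,\partial R(0)$. In both cases this is the optimality condition for the proximal map. ∎

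Fix equally spaced levels $b_2<\alpha_1<\alpha_2<\alpha_3<b_1$.

**Step 1: the iterates approach the ray.** Using the actual sequence $\lambda_k$, define $S_0=0$ and $S_{k+1}=\mathrm{prox}_{\lambda_k}(S_k+r)$. Nonexpansiveness and (10) give $\|F_k-S_k\|\le Ck/\chi$. By Lemma B.3,
$$S_k=\sum_jx_{j,k}\psi_j,\qquad x_{j,k+1}=(x_{j,k}+b_j-\lambda_k)_+ .$$
Introduce a comparison sequence by $w_0=0$ and $w_{k+1}=(w_k+\alpha_3-\lambda_k)_+$. Then $x_{j,k}\le w_k$ for every $j\ge2$.

Let $k_0$ be the first positive time with $w_{k_0}=0$. For $k<k_0$,
$$k(b_1-\alpha_3)\le x_{1,k}-w_k\le\langle S_k,g\rangle\le C/\eta+Ck/\chi .$$
For large $\chi$ this forces $k_0\le C/\eta$. At time $k_0$ the point $S_{k_0}$ is on the ray. So, for a constant $C_1$,
$$\eta D(F_{k_0})\le C_1/\chi,\qquad\lambda_{k_0-1}\ge\alpha_3 .$$

**Step 2: they are then trapped.** Put $\theta=\kappa\sigma(g)/\|g\|^2\asymp\eta$ and $X_k=\theta\langle F_k,g\rangle$. The value of $\kappa\sigma$ at the point of the ray nearest to $F_k$ is $(X_k)_+$. By Lemma B.1 and (10),
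$$|\lambda_k-(X_k)_+|\le C\big(\eta D(F_k)+\kappa^2\big). \tag{15}$$
Each step has bounded length, so $|\lambda_{k_0}-\lambda_{k_0-1}|\le C(\eta+\kappa^2)$. For large $\chi$ and small $\kappa$, it follows that $X_{k_0}\ge\alpha_2$.

Suppose now that $X_k\ge\alpha_2$ and $\eta D(F_k)\le C_1/\chi$. Then (15) gives $\lambda_k\ge\alpha_1$. Combining (14) and (15) gives
$$X_{k+1}\ge X_k+\theta(\alpha_3-X_k)\ge\alpha_2 .$$
Put
$$e=r+(\lambda_k-b_1)p_1=(\lambda_k-b_2)p_1+\sum_{j\ge2}c_jp_j .$$
Then $\langle e,g\rangle=\lambda_k$. Every other vertex $a$ has $\langle p_1,a\rangle\le1/(J-1)\le1/2$, so $e\in\mathcal N$ and $\mathrm{gap}(e)\ge(\alpha_1-b_2)/2$. Lemma B.2 yields $D(F_{k+1})\le(D(F_k)-c)_+$.

Both hypotheses therefore persist. The iterate $F_k$ is a positive multiple of $g$ for all $k\ge C/\eta=CH/\chi$. This proves case (i).

### B.5 Part (d), Resampling Chains

In case (ii), $\sigma(F)^2=\gamma^2\beta(2-\beta)\|F\|^2$ for centered $F$. Write $\kappa\sigma(F)=\eta'\|F\|$, where $\eta'\asymp\eta$. Put $\rho_k=\|F_k\|$, $u_k=F_k/\rho_k$ and $x_k=\eta'\rho_k$.

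Let $\varepsilon=C(1/\chi+\kappa^2)$, with $C$ large enough that $\eta\le\varepsilon$, $|\lambda_k-x_k|\le\varepsilon$, and
$$F_{k+1}=F_k+r+d_k'-x_kv_k,\qquad\|d_k'\|\le\varepsilon .$$
We show that $x_k$ can decrease only slowly, and then apply part (c).

**Step 1: slow decrease.** Every centered unit vector $u$ satisfies
$$\langle F_k+r+d_k',u\rangle-x_kR(u)\le\rho_{k+1},$$
with equality at $u_{k+1}$ when $F_{k+1}\ne0$. Define
$$W_k=\langle r,u_k\rangle-x_kR(u_k),\qquad W_k'=\langle r,u_{k+1}\rangle-x_kR(u_{k+1}).$$
Testing with $u_k$ and $u_{k+1}$ gives
$$W_k-\varepsilon\le\rho_{k+1}-\rho_k\le W_k'+\varepsilon, \tag{16}$$
$$W_k'-W_k\ge\frac{\rho_k}2\|u_{k+1}-u_k\|^2-\varepsilon\|u_{k+1}-u_k\|\ge-\frac{\varepsilon^2}{2\rho_k}.$$
Also $W_{k+1}=W_k'-\theta_k(\rho_{k+1}-\rho_k)$, where $\theta_k=\eta'R(u_{k+1})\asymp\eta$. Hence
$$W_{k+1}\ge(1-\theta_k)W_k-\theta_k\varepsilon-\frac{\eta'\varepsilon^2}{2x_k}.$$
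For any fixed $a>0$ and sufficiently small $\varepsilon$, we conclude that
$$x_k\ge a,\ \ W_k\ge-2\varepsilon\quad\Longrightarrow\quad W_{k+1}\ge-2\varepsilon,\ \ x_{k+1}\ge x_k-3\varepsilon\eta' . \tag{17}$$
Under these hypotheses the left inequality in (16) also shows $F_{k+1}\ne0$.

**Step 2: the start.** Let $k_1=\lceil3a/(\eta'\|r\|)\rceil$. By (9), $\rho_k\le k\|r\|$, so $x_k\le4a$ for $k\le k_1$. Thus $F_{k_1}=k_1\big(r+O(a+\varepsilon)\big)$. Choose $a\le\lambda_*/4$ small, and then $\varepsilon$ small. We obtain $x_{k_1}\ge2a$ and $W_{k_1}\ge0$.

**Step 3: the penalty settles.** Fix $0<\Delta<\lambda_*/4$, and take $\varepsilon$ small in terms of $\Delta$. By (14) and the bound $\|F_k\|\le C/\eta$, every block of $C/(\eta\Delta)$ consecutive times contains a $j$ with $x_j\ge\lambda_*-\Delta$. While (17) applies, $x$ falls by at most $C\varepsilon/\Delta\le\min(a,\Delta)$ between any two times of such a block.

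It follows by induction that (17) applies at every $k\ge k_1$. Within the first block, $x_k\ge2a-a=a$. Afterwards, $x_k\ge\lambda_*-2\Delta\ge a$.

For the upper bound, (16) gives
$$\rho_{k+1}-\rho_k\le(\lambda_*-x_k)R(u_{k+1})+\varepsilon .$$
The right side is always at most $C$, and it is nonpositive once $x_k\ge\lambda_*+C\varepsilon$. Since $\eta\le\varepsilon$, we get $x_k\le\lambda_*+C\varepsilon$ for all $k$, with a larger $C$.

For small $\Delta$ and $\varepsilon$, these bounds exclude the oscillation in part (c). This proves case (ii) and completes the proof of Theorem 3.1. ∎

## C Remaining Proofs for Sections 3 and 5

### C.1 Proof of Proposition 3.2

Write $f_k=\text{constant}+\sum_jm_j\phi_j$, where $m_j>0$ and $\phi_j$ is now a signed unit of path norm one. Put $u_j=(\mathbb E_\xi\phi_j)^\circ$. Then
$$\Phi\Phi^\top=\sum_jm_ju_ju_j^\top,\qquad\sum_jm_ju_j\to F_k^\circ .$$
The vectors $u_j$ lie in $K$, and $\sum_jm_j$ is bounded with high probability.

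**(a)** Let $F_k^\circ=tg$ with $t>0$. Applying (5) to each unit, and then Proposition A.4, gives
$$\sum_jm_jR(u_j)\le m_z(f_k)\to t .$$
By (13),
$$c\sum_jm_jD(u_j)\le\lambda_*\sum_jm_jR(u_j)-\Big\langle r,\sum_jm_ju_j\Big\rangle\le o(1).$$
Since $D(u_j)$ is bounded, $\sum_jm_jD(u_j)^2\to0$. So $\Phi$ is within $o(1)$ of a rank-one matrix in Frobenius norm.

By Cauchy–Schwarz and $\sum_jm_ju_j\to tg$, the top singular value of $\Phi$ stays bounded away from zero. There are at most $J$ singular values, so $\mathrm{srank}_\delta(\Phi)=1$ with high probability.

**(b)** Let $\mathcal U$ be the closure of the set of possible vectors $u_j$. Suppose $r^\circ$ is not in the span of any $i$ elements of $\mathcal U$. Then every measure $\nu$ on $\mathcal U$ with $\int u\,d\nu=r^\circ$ has $\mathrm{rank}\int uu^\top d\nu>i$. Measures of bounded mass on $\mathcal U$ form a compact set. Hence the $(i+1)$st singular value of the features of $f_1$ stays bounded away from zero. All singular values are bounded above, so $\mathrm{srank}_\delta(\Phi)>i$ for small $\delta$.

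For $L=1$ the set $\mathcal U$ is finite, so almost every reward allows $i=J-2$. Centered features have rank at most $J-1$.

For $L=2$, every element of $\mathcal U$ has the form
$$\pm\big(\mathbb E(w^\top z+b+\varsigma G)_+\big)^\circ,\qquad G\sim\mathcal N(0,1).$$
This includes the limits as $b\to\pm\infty$, which are linear or zero on $Z$. The expression is Lipschitz and positively homogeneous in $(w,b,\varsigma)\in\mathbb R^{p+2}$. All spans of $i$ elements therefore lie in finitely many Lipschitz images of $\mathbb R^{i(p+2)}$. These have measure zero among centered functions when $i(p+2)<J-1$. ∎

### C.2 Proof of Theorem 3.3

**(a)** Lemma B.1 holds for every $\chi$ and gives $\|F_{k+1}-\mathcal TF_k\|_\infty\le C(\chi/H)\|F_k\|_\infty$. The operator $\mathcal T$ is a $\gamma$-contraction in the sup norm. So $E_k=\|F_k-Q^*\|_\infty$ satisfies
$$E_{k+1}\le\Big(1-\frac{1-\gamma_0-C\chi}{H}\Big)E_k+C\chi\|Q_0\|_\infty .$$
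For small $\chi$ this gives $\limsup E_k\le C\chi H$. Greedy policies are optimal once $C\chi$ is below half the smallest positive action gap of $Q_0$.

**(b)** The returns have conditional mean $Q^*$ and are bounded by $CH$. By Proposition A.4 and its optimality condition, $F=Q^*-\lambda v$ with $\lambda\le C\kappa H$ and $\|v\|\le C_R$.

**(c)** The Bellman equation expresses the reward as a Lipschitz function of $Q_0$. So for almost every reward, $Q_0^\circ$ lies in the interior of the cone over a facet of $K$. On that open cone $R$ has a constant gradient $v$.

For small $\kappa$, mean label $y$ near $Q^*$ and noise level $\sigma\le CH$, consider
$$y-\frac{\kappa\sigma}{\sqrt{1-\kappa^2\|v\|^2}}\,v .$$
Its centered part lies in the same open cone, and it satisfies the optimality condition. It is therefore the fit, and its derivative in $y$ is the identity.

At the fixed point of FQI, the conditions in (12) hold for all nearby $y$. The fit is then the mean of $y$ plus $u(y^\circ,\sigma)g$. By (11), its derivative has range $\mathrm{span}\{1,g\}$. ∎

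### C.3 Proof of Theorem 5.1

The first targets are noiseless. Proposition A.4 gives $m_\xi(f_1)\to0$ and $\bar f_1:=\mathbb E_\xi f_1\to r$. So with high probability $I$ contains no distractor.

The inputs in $I$ also separate the points of $Z$ with high probability. If $z\ne z'$ agreed on all of them, we would have $|\bar f_1(z)-\bar f_1(z')|\le\tau\|z-z'\|_1$, which contradicts the choice of $\tau$ in the limit.

Every function on $Z$ can therefore be represented with the inputs in $I$, at zero cost. For $L\ge2$ this holds because ReLU networks interpolate arbitrary values on distinct points. For a one-hot encoding it holds because $I$ contains at least $J-1$ of the indicators.

Lemmas A.2 and A.3 are uniform over networks and residuals, and they place no restriction on the mass of the relevant inputs. The proofs of Proposition A.4 and Theorem 4.1 therefore apply to all later fits, with $m_z$ counting only relevant inputs outside $I$ and with $R$ replaced by zero. The minimizer in (2) is then $\mathcal TF_k$, so $F_k=\mathcal T^k0$. ∎
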